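# ANALYTIC CONVEX PROGRAMS HAVE EXACT PENALTY ORDER 1, 1/2, 1/4, 1/6, …

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, without any constraint qualification, the exponents $p\in(0,1]$ for which the $l_p$ penalty function of a convex program with smooth constraints is exact. If the constraint functions are of class $\mathcal C^{N,1}$, exactness for one $p\in(1/(N+1),1/N]$ is equivalent to exactness for $p=1/N$, and also to an explicit multiplier rule. If they are analytic, the largest exact exponent at a minimizer exists and is one of $1,1/2,1/4,1/6,\dots$. The same holds for the best exponent of a local error bound. For $m$ convex polynomial constraints of degree at most $d$ in $n$ variables, the exponents that occur are exactly the reciprocals of the products of at most $\min\{m,n\}$ even integers in $[2,d]$. We also compute the optimality indication set of Meng and Yang for analytic convex constraints. When affine complementarity constraints are added, we find all possible pairs of orders of the two standard penalty functions.

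**Key words.** exact penalty function, convex programming, optimality indication set, Hölder error bound, convex polynomial, complementarity constraints

**AMS subject classifications.** 90C25, 90C31, 90C33, 90C46

## 1. Introduction

Let $f,g_1,\dots,g_m$ be finite convex functions on an open convex set $O\subset R^n$. We study the convex program

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i\in I=\{1,\dots,m\}.$$

An affine equation is treated as a pair of inequalities, and $C$ denotes the feasible set. For $0<p\le1$, the $l_p$ penalty function of (P) is

$$\mathcal F_p(x)=f(x)+\mu S(x)^p,\qquad S(x)=\sum_{i\in I}(g_i(x))_+ .$$

It is *exact* at $\bar x\in C$ if $\bar x$ is a local minimizer of $\mathcal F_p$ for some $\mu>0$. Exactness persists when $p$ is decreased. The largest exact $p\in(0,1]$, when it exists, will be called the *order of exactness*.

For $p=1$, exactness is equivalent to the KKT condition; see [6]. When there is no multiplier, a lower order is needed. For analytic data some $p>0$ always works [18, 10], but this follows from the Łojasiewicz inequality, which does not identify the order.

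Yang and Meng [20] showed, without convexity, that exactness for some $p>1/2$ implies the KKT condition if $f$ is $\mathcal C^1$ and the constraints are $\mathcal C^{1,1}$. Meng and Yang [12] explained such results by means of the kernel $\operatorname{Ker}DS^p(\bar x)$ of the contingent derivative of $S^p$. They introduced the optimality indication set

$$\Pi(S,\bar x)=\{p\in[0,1]\mid \operatorname{Ker}DS^p(\bar x)^*\subset\operatorname{Ker}DS^1(\bar x)^*\}\tag{1}$$

and proved that exactness for an exponent in this set yields multipliers. The case $p=1/2$ is taken further in [13]. For general $p<1/2$, these papers leave open how to obtain the kernel from the problem data.

For a convex program, the result of [20] says that the order of exactness cannot lie strictly between $1/2$ and $1$. We show that this is the first of an infinite sequence of gaps. Section 2 contains the following results, in which $f$ need not be differentiable.

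- If the $g_i$ are $\mathcal C^{N,1}$ and $1/(N+1)<p\le1/N$, then $\operatorname{Ker}DS^p(\bar x)$ is a polyhedral cone $K_N$, given by a recursion in the derivatives of the $g_i$ at $\bar x$. The function $\mathcal F_p$ is exact if and only if $0\in\partial f(\bar x)+K_N^*$ (Theorem 2.4).
- If the $g_i$ are analytic, the order of exactness at a minimizer is $1/N$, where $N$ is $1$ or even (Theorem 2.5). The set (1) has a closed formula (Theorem 2.6).
- If the $g_i$ are analytic, the best exponent $p\in(0,1]$ in the local error bound
$$\operatorname{dist}(x,C)\le\tau S(x)^p\quad\text{for all $x$ near }\bar x\tag{2}$$
has the same form (Theorem 2.7). For convex polynomials we list all exponents that occur (Theorem 2.8).

Section 3 adds affine complementarity constraints and treats the two penalty functions compared in [12]. Convexity and smoothness are both needed for these results; see Example 2.2.

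The closest earlier work concerns error bounds. Wang and Pang [17] obtained exponents of the form $2^{-s}$ for convex quadratic systems. A single convex polynomial is treated in [19], and the case $p=1$ for differentiable convex systems in [9]. For systems of convex polynomials of degree at most $d$, Borwein, Li, and Yao [4] proved (2) with

$$\frac1p=\min\left\{\frac{(2d-1)^n+1}{2},\ \binom{n-1}{\lfloor (n-1)/2\rfloor}d^n\right\}.$$

Theorem 2.8 replaces this number by $d^{\min\{m,n\}}$, which is sharp for even $d$. See [8, 14] for global error bounds, and [21] for a recent approach through residual functions. To our knowledge, the best exponent of an arbitrary analytic convex system has not been determined before, nor shown to be a unit fraction.

Two of our ingredients have precedents. The flag of subspaces in Lemma 2.1 comes from Schulz's normal form for a smooth convex function of finite type [16], and related facts are known for convex domains in complex analysis [11, 3]. We prove the estimate we need under finite smoothness and with no assumption of finite type. Our recursion resembles the successive identification of implicit equalities in [1, 5, 17]. The new point is to record the order at which each inequality becomes an equality, and to match each resulting estimate by a polynomial curve.

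We end with notation and two standard facts. A function is $\mathcal C^{N,1}$ if it is $N$ times differentiable with locally Lipschitz $N$th derivative. Smoothness assumptions refer to $O$. We write $\phi^{(r)}(x;u)$ for the $r$th derivative of $t\mapsto\phi(x+tu)$ at $0$, and $f'(x;u)$ for the one-sided directional derivative. The polar of a cone $K$ is $K^*$, and $T_C(\bar x)$ is the tangent cone.

For a function $R\ge0$ with $R(\bar x)=0$ and $0<p\le1$, the cone $\operatorname{Ker}DR^p(\bar x)$ consists of all $u$ for which there are $t_k\to0+$ and $u_k\to u$ with

$$R(\bar x+t_ku_k)=o(t_k^{1/p}).$$

As in [12], $\operatorname{Ker}DS^0(\bar x)=T_C(\bar x)$. The letter $c$ denotes positive constants that may change from one occurrence to the next, and $\asymp$ means equality up to positive constant factors.

**(H)** (Hoffman [7].) For each matrix $A$ there is $c$ such that $\operatorname{dist}(x,\{z\mid Az\le b\})\le c\|(Ax-b)_+\|$ for all $x$ and all $b$ for which this polyhedron is nonempty.

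**(L)** ([15, Corollary 8.6.1].) A finite convex function on a Euclidean space that is constant on one line is constant on every parallel line.

## 2. Convex optimization problems

Fix $\bar x\in C$. Put

$$I_0=\{i\in I\mid g_i(\bar x)=0\},\qquad a_i=\nabla g_i(\bar x),\qquad L=\{u\mid a_i^Tu\le0\ \ \forall i\in I_0\}.$$

In the proofs we translate so that $\bar x=0$. We begin with a single function.

**Lemma 2.1.** *Let $\psi$ be convex and $\mathcal C^{N,1}$ near $0$, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Put $W(1)=R^n$ and*

$$W(r)=\{u\mid \psi^{(2)}(0;u)=\dots=\psi^{(r)}(0;u)=0\},\qquad 2\le r\le N.$$

*For $2\le r\le N$ the following hold.*

(i) *$W(r)$ is a linear subspace, and $W(r)=W(r-1)$ if $r$ is odd.*

(ii) *$\operatorname{dist}(x,W(r))\le c\,\psi(x)^{1/r}$ for all $x$ near $0$.*

(iii) *If $\psi$ is convex and analytic on $R^n$, then $\operatorname{dist}(x,W(r))\le c(\psi(x)+\psi(x)^{1/r})$ for all $x\in R^n$.*

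*Proof.* (i) We have $\psi\ge0$, and $u\in W(r)$ means that $\psi(tu)=o(|t|^r)$ as $t\to0$. This property is preserved under scalar multiples. It is preserved under sums because $2\psi(t(u+v))\le\psi(2tu)+\psi(2tv)$.

Let $P_r$ be the homogeneous Taylor term of $\psi$ of degree $r$. The terms of lower degree vanish on $W(r-1)$. Hence, for $y,z\in W(r-1)$ with $y$ small,

$$\psi(y)=P_r(y)+O(\|y\|^{r+1}),\qquad \nabla\psi(y)^Tz=\nabla P_r(y)^Tz+O(\|y\|^r\|z\|).\tag{3}$$

On $W(r-1)$, the polynomial $P_r$ is the limit of $t^{-r}\psi(t\,\cdot)$ as $t\to0+$. It is therefore convex and nonnegative there, and its zero set in $W(r-1)$ is $W(r)$. For odd $r$, nonnegativity forces $P_r=0$ on $W(r-1)$.

(ii) Put $E_r=W(r-1)\cap W(r)^\perp$, and let $x_r$ be the orthogonal projection of $x$ onto $E_r$. By (L), the restriction of $P_r$ to $W(r-1)$ is invariant under translations by $W(r)$. By homogeneity, $P_r(y)\ge c\|y\|^r$ on $E_r$. We claim that, near $0$,

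$$\|x_r\|^r\le c\,\psi(x).\tag{4}$$

Suppose first that $x\in W(r-1)$. Write $x=2y+w$ with $y=x_r/2$ and $w\in W(r)$. The gradient inequality at $y$, together with (3) and Euler's identity, gives

$$\psi(x)\ge\psi(y)+\nabla\psi(y)^T(y+w)\ge rP_r(y)-c\|y\|^r\|x\|.$$

This proves (4) for small $x\in W(r-1)$. In particular, it settles $r=2$.

For general $x$ we use induction on $r$. Put $z=x_2+\dots+x_{r-1}$. Since $x_l\in W(l-1)$, convexity, (3), and the induction hypothesis yield

$$\psi(-z)\le\sum_{l=2}^{r-1}\psi(-Nx_l)\le c\sum_{l=2}^{r-1}\|x_l\|^l\le c\,\psi(x).$$

Thus $x'=(x-z)/2$ satisfies $\psi(x')\le c\,\psi(x)$. Moreover, $x'\in W(r-1)$ and $x'_r=x_r/2$, so the first case gives (4). Now (ii) follows from $\operatorname{dist}(x,W(r))\le\sum_{l=2}^r\|x_l\|$, since $\psi\le1$ near $0$.

(iii) The subspaces $W(l)$ stabilize at a subspace $W$, on which $\psi$ vanishes by analyticity. By (L), both sides of the inequality are invariant under translations by $W$, so let $x\in W^\perp$. Small $x$ are covered by (ii). Applying (ii) with a large index shows that $\psi$ is positive on a small sphere about $0$ in $W^\perp$. Outside that sphere, convexity gives $\psi(x)\ge c\|x\|$. □

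Assume now that the $g_i$ are $\mathcal C^{N,1}$. For $i\in I_0$, let $W_i(r)$ be the subspaces of Lemma 2.1 for $\psi_i(x)=g_i(\bar x+x)-a_i^Tx$. Thus

$$W_i(r)=\{u\mid g_i^{(2)}(\bar x;u)=\dots=g_i^{(r)}(\bar x;u)=0\}.$$

With a view to section 3, we allow a separate weight for each constraint. For $\kappa\in\{0,\dots,N\}^{I_0}$, let $K(\kappa)$ be the set of all $u$ such that, for every $i\in I_0$,

**(K1)** $a_i^Tu\le0$ if $\kappa_i\ge1$;

**(K2)** $u\in W_i(r)$ for every integer $r$ with $2\le r\le\kappa_i$ and $a_i\perp K(\lfloor\kappa/r\rfloor)$.

The integer part is taken componentwise. This is a recursion on $\max_i\kappa_i$, and each $K(\kappa)$ is a polyhedral cone. Put

$$\sigma_\kappa(x)=\max\{(g_i(x))_+^{1/\kappa_i}\mid i\in I_0,\ \kappa_i\ge1\},\qquad\max\emptyset=0.$$

**Theorem 2.2.** *Let the $g_i$ be convex and $\mathcal C^{N,1}$, and let $\kappa\in\{0,\dots,N\}^{I_0}$.*

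(i) *$\operatorname{dist}(x-\bar x,K(\kappa))\le c\,\sigma_\kappa(x)$ for all $x$ near $\bar x$.*

(ii) *For each $u\in K(\kappa)$ there is a polynomial curve $\xi(t)=\bar x+tu+O(t^2)$ such that, as $t\to0+$,*

$$(g_i(\xi(t)))_+=O(t^{\kappa_i+1})\qquad\forall i\in I_0 .$$

*Proof.* Both parts are proved by induction on $\max_i\kappa_i$. When this maximum is at most $1$, the arguments do not use the induction hypothesis.

(i) Let $\sigma=\sigma_\kappa(x)$, which is at most $1$ near $0$. By (H), it is enough to bound by $c\sigma$ the violation of each condition defining $K(\kappa)$. For (K1), convexity gives $(a_i^Tx)_+\le(g_i(x))_+\le\sigma$.

Let $i$ and $r$ be as in (K2), and put $\kappa'=\lfloor\kappa/r\rfloor$. Whenever $\kappa'_j\ge1$, we have $(g_j(x))_+\le\sigma^{\kappa_j}\le\sigma^{r\kappa'_j}$. Hence $\sigma_{\kappa'}(x)\le\sigma^r$. Since $a_i\perp K(\kappa')$, the induction hypothesis gives

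$$|a_i^Tx|\le\|a_i\|\operatorname{dist}(x,K(\kappa'))\le c\sigma^r.$$

Therefore

$$\psi_i(x)=g_i(x)-a_i^Tx\le\sigma^{\kappa_i}+c\sigma^r\le c\sigma^r .$$

Lemma 2.1(ii) now yields $\operatorname{dist}(x,W_i(r))\le c\sigma$.

(ii) Let $B=\{i\in I_0\mid\kappa_i\ge2,\ u\notin W_i(\kappa_i)\}$. For $i\in B$, let $r_i$ be the least $r$ with $u\notin W_i(r)$, so that $2\le r_i\le\kappa_i$. By (K1) and Taylor's formula, there is $c_0$ such that, for small $t>0$,

$$g_i(tu)\le c_0t^{r_i}\quad(i\in B),\qquad g_i(tu)\le c_0t^{\kappa_i+1}\quad(i\in I_0\setminus B).$$

Let $i\in B$. Since $u$ satisfies (K2), the vector $a_i$ is not orthogonal to $K(\lfloor\kappa/r_i\rfloor)$. Since $\lfloor\kappa_i/r_i\rfloor\ge1$, condition (K1) shows that this cone contains a vector $u^i$ with $a_i^Tu^i<0$. Let $\xi^i$ be the curve that the induction hypothesis provides for $u^i$. With $\beta=|B|+1$ and a constant $M>0$, define

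$$\xi(t)=\frac1\beta\Big(\beta tu+\sum_{i\in B}\xi^i(Mt^{r_i})\Big)=tu+O(t^2).$$

For $j\in I_0$, convexity gives

$$\beta g_j(\xi(t))\le g_j(\beta tu)+\sum_{i\in B}g_j\big(\xi^i(Mt^{r_i})\big).$$

Each term of the sum is bounded above by $O(t^{\kappa_j+1})$, because

$$r_i(\lfloor\kappa_j/r_i\rfloor+1)\ge\kappa_j+1.$$

If $j\notin B$, the same bound holds for $g_j(\beta tu)$. If $j\in B$, we combine that term with the term $i=j$:

$$g_j(\beta tu)+g_j\big(\xi^j(Mt^{r_j})\big)\le\big(c_0\beta^{r_j}+Ma_j^Tu^j+o(1)\big)t^{r_j}.$$

For a sufficiently large fixed $M$, the right-hand side is negative for all $j\in B$ and all small $t>0$. □

Write $K_N=K(N,\dots,N)$. Theorem 2.2 says that

$$\operatorname{dist}(x-\bar x,K_N)\le c\,S(x)^{1/N}\quad\text{near }\bar x,\tag{5}$$

and that each $u\in K_N$ admits a polynomial curve with

$$\xi(t)=\bar x+tu+O(t^2),\qquad S(\xi(t))=O(t^{N+1})\quad\text{as }t\to0+.\tag{6}$$

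The gaps between the possible orders come from the difference between the exponents in (5) and (6).

Consider the cones $K_M$ for all $M\ge1$ that the smoothness of the data permits. For $i\in I_0$, let $\nu_i$ be the least $M$ with $a_i\perp K_M$, and let $\nu_i=\infty$ if there is none. Call $M\ge2$ a *jump* if $K_M\ne K_{M-1}$.

**Proposition 2.3.** *Let the $g_i$ be convex and $\mathcal C^{N,1}$.*

(i) *$\operatorname{Ker}DS^p(\bar x)=K_N$ for $1/(N+1)<p\le1/N$. In particular,*

$$L=K_1\supset K_2\supset\dots\supset K_N\supset T_C(\bar x).$$

(ii) *We have*

$$K_N=L\cap Z_N,\qquad Z_N=\bigcap_{i:\ \nu_i\le N}W_i(\lfloor N/\nu_i\rfloor).\tag{7}$$

(iii) *There are at most $n$ jumps. Each is a product $r_1\cdots r_e$ of even integers, where $1\le e\le n$ and $W_{i_j}(r_j)\ne W_{i_j}(r_j-1)$ for distinct indices $i_1,\dots,i_e$.*

(iv) *Suppose the $g_i$ are analytic. Let $\bar N$ be the last jump, or $1$ if there is none. Then $K_{\bar N}=T_C(\bar x)$.*

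*Proof.* (i) If $u_k\to u$ and $S(t_ku_k)=o(t_k^{1/p})$, then (5) and $1/p\ge N$ give $\operatorname{dist}(u_k,K_N)\to0$. Conversely, the curve in (6) satisfies $S(\xi(t))=o(t^{1/p})$, because $1/p<N+1$. The inclusions follow from the definition of the kernels.

(ii) Since the cones decrease, $a_i\perp K_{\lfloor N/r\rfloor}$ holds exactly when $r\nu_i\le N$. Substitute this into (K2).

(iii) At a jump $M$, the subspace $Z_M$ is strictly smaller than $Z_{M-1}$. Hence there are at most $n$ jumps. By (7), we also have $M=r\nu_i$ for some $i$ and some $r\ge2$ with $W_i(r)\ne W_i(r-1)$. This $r$ is even by Lemma 2.1(i).

By its definition, $\nu_i$ is either $1$ or a smaller jump, so the argument can be repeated. The indices obtained are distinct because their values $\nu_i$ are distinct.

(iv) Let $u$ belong to the relative interior of $K_{\bar N}$, and let $i\in I_0$. If $\nu_i=\infty$, then $a_i^Tu<0$. If $\nu_i<\infty$, then $a_i^Tu=0$, and (7) gives $u\in W_i(r)$ for all $r$. In that case $g_i(tu)=0$ for small $t$, by analyticity. Thus $tu\in C$ for small $t>0$. Taking closures gives $K_{\bar N}\subset T_C(\bar x)$. □

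**Theorem 2.4.** *Let $f$ be convex, let the $g_i$ be convex and $\mathcal C^{N,1}$, and let $1/(N+1)<p\le1/N$. The following are equivalent.*

(a) *$\mathcal F_p$ is exact at $\bar x$.*

(b) *$f'(\bar x;u)\ge0$ for all $u\in K_N$.*

(c) *$\mathcal F_{1/N}$ is exact at $\bar x$.*

(d) *There are numbers $\lambda_i\ge0$ and vectors $w_i\in W_i(\lfloor N/\nu_i\rfloor)^\perp$ such that*

$$0\in\partial f(\bar x)+\sum_{i\in I_0}\lambda_i\nabla g_i(\bar x)+\sum_{i:\ \nu_i\le N}w_i .$$

*Proof.* Along the curve in (6) we have $S(\xi(t))^p=o(t)$. Since $f$ is locally Lipschitz,

$$\mathcal F_p(\xi(t))-f(0)=tf'(0;u)+o(t).$$

So (a) implies (b).

Assume (b). The function $f'(0;\cdot)$ is Lipschitz, so convexity and (5) give, near $0$,

$$f(x)-f(0)\ge f'(0;x)\ge-c\operatorname{dist}(x,K_N)\ge-c\,S(x)^{1/N}.$$

This is (c). Next, (c) implies (a) because $S^{1/N}\le S^p$ wherever $S\le1$.

Finally, (b) says that $0$ minimizes the finite sublinear function $f'(0;\cdot)$ over $K_N$. This is equivalent to $0\in\partial f(0)+K_N^*$, which is (d) by (7) and Farkas' lemma. □

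**Theorem 2.5.** *Let $f$ be convex, and let the $g_i$ be convex and $\mathcal C^\infty$.*

(i) *The set of $p\in(0,1]$ for which $\mathcal F_p$ is exact at $\bar x$ is empty or equals $(0,1/N]$, where $N$ is $1$ or a jump. In particular, $N$ is $1$ or even.*

(ii) *Every jump occurs in this way for some linear objective.*

(iii) *If the $g_i$ are analytic and $\bar x$ solves* (P)*, the set in* (i) *is nonempty.*

*Proof.* For (i), take the least $N$ for which Theorem 2.4(b) holds, if there is one. For (ii), let $N$ be a jump and take $f(x)=-v^Tx$ with $v\in K_N^*\setminus K_{N-1}^*$. For (iii), use Proposition 2.3(iv) and the fact that $f'(\bar x;\cdot)\ge0$ on $T_C(\bar x)$. □

*Remark 2.1.* For $N=1$, condition (d) is the KKT condition. For analytic constraints and $N\ge\bar N$, it characterizes optimality, and is a condition of the kind found by Ben-Tal, Ben-Israel, and Zlobec [2]. The lower order penalty functions correspond exactly to the steps between these two rules.

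*Remark 2.2.* The cones can be computed by linear algebra and linear programming. In the notation of Lemma 2.1, a vector $w\in W(r-1)$ lies in $W(r)$ exactly when the polynomial $y\mapsto\nabla P_r(y)^Tw$ vanishes on $W(r-1)$. This is a linear condition on $w$. Testing whether $a_i\perp K_M$ is a linear program.

We next find the indication set. For the constraints considered here, the criterion of [12] turns out to miss no positive exponent.

**Theorem 2.6.** *Let the $g_i$ be convex and $\mathcal C^\infty$. Put $I_1=\{i\in I_0\mid a_i\perp L\}$ and*

$$r_0=\inf\{r\ge2\mid g_i^{(r)}(\bar x;u)\ne0\text{ for some }i\in I_1,\ u\in L\}.$$

(i) *If $r_0<\infty$, then $r_0$ is even and $\Pi(S,\bar x)=(1/r_0,1]$.*

(ii) *If $r_0=\infty$, then $\Pi(S,\bar x)\supset(0,1]$. If in addition the $g_i$ are analytic, then $\Pi(S,\bar x)=[0,1]$.*

(iii) *For each $p\in(0,1]\setminus\Pi(S,\bar x)$, there is a linear objective for which $\mathcal F_p$ is exact at $\bar x$ and the KKT condition fails.*

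*Proof.* All the kernels are closed convex subcones of $L$. Hence $p\in\Pi(S,\bar x)$ exactly when $\operatorname{Ker}DS^p(\bar x)=L$.

Suppose $N\ge2$ and $K_{N-1}=L$. Then $\nu_i<N$ holds exactly for $i\in I_1$, and $\nu_i=1$ for these $i$. By (7),

$$K_N=L\cap\bigcap_{i\in I_1}W_i(N),$$

and this equals $L$ if and only if $N<r_0$. So $r_0$ is the first jump when it is finite, and otherwise there is no jump. Parts (i) and (ii) follow from Proposition 2.3.

For (iii), apply Theorem 2.4 to $f(x)=-v^Tx$ with $v\in K_{\lfloor1/p\rfloor}^*\setminus L^*$. □

The first jump thus determines the indication set. The last jump determines the error bound.

**Theorem 2.7.** *Let the $g_i$ be convex.*

(i) *If they are $\mathcal C^{N,1}$ and* (2) *holds for some $p>1/(N+1)$, then* (2) *holds for $p=1/N$.*

(ii) *If they are analytic and $0<p\le1$, then* (2) *holds if and only if $p\le1/\bar N$. In particular, the best exponent is one of $1,1/2,1/4,1/6,\dots$.*

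*Proof.* Let $A$ be the linear span of $C$, and let $I_=$ be the set of indices $i$ such that $g_i$ vanishes identically on $C$. Put

$$C'=\{z\in A\cap O\mid g_i(z)\le0\ \ \forall i\notin I_=\}.$$

We first show that

$$K_N\subset T_C(\bar x)\quad\Longrightarrow\quad\operatorname{dist}(x,C')\le c\,S(x)^{1/N}\ \text{ near }0.\tag{8}$$

By averaging, there are $\hat x\in C$ and $\gamma>0$ with $g_i(\hat x)\le-\gamma$ for all $i\notin I_=$. Let $y$ be the projection of $x$ onto $A$. Since $K_N\subset A$, estimate (5) gives $\|x-y\|\le cS(x)^{1/N}$. Hence $S(y)\le cS(x)^{1/N}$. With $\theta=S(y)/\gamma$, the point $(1-\theta)y+\theta\hat x$ belongs to $C'$ when $x$ is small. This proves (8).

We also note that (2) implies $\operatorname{Ker}DS^p(\bar x)\subset T_C(\bar x)$, directly from the definitions.

(i) We may assume $p\le1/N$. Then $K_N\subset T_C(\bar x)$, and by (8) it suffices to show that $C'$ and $C$ agree near $0$.

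The relative interior of $C$ is open in $A$ and dense in $C$. So, for $i\in I_=$, all derivatives of $g_i|_A$ of order at most $N$ vanish on $C$. For small $z\in C'$, Taylor's formula at the point of $C$ nearest to $z$ gives $S(z)\le c\operatorname{dist}(z,C)^{N+1}$. By (2),

$$\operatorname{dist}(z,C)\le c\operatorname{dist}(z,C)^{p(N+1)}.$$

Since $p(N+1)>1$, this forces $z\in C$ when $z$ is sufficiently small.

(ii) By analyticity, each $g_i$ with $i\in I_=$ vanishes on $A\cap O$. Thus $C'=C$. Proposition 2.3(iv) and (8) give (2) for $p=1/\bar N$, and hence for all smaller $p$. If (2) held with $1/\bar N<p\le1$, then $K_{\bar N-1}\subset T_C(\bar x)=K_{\bar N}$, although $\bar N$ is a jump. □

Let $\mathcal N(s,d)$ be the set of products of at most $s$ even integers from $[2,d]$. It contains the empty product $1$.

**Theorem 2.8.** *Let the $g_i$ be convex polynomials on $R^n$ of degree at most $d$, where $d\ge2$. Suppose $m_1$ of them are not affine, and put $s=\min\{m_1,n\}$.*

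(i) *The best exponent in* (2) *at any feasible point is the reciprocal of an element of $\mathcal N(s,d)$. So is the order of exactness at any minimizer of a convex objective.*

(ii) *For given $n$, $m_1$, and $d$, every element of $\mathcal N(s,d)$ occurs in both roles, with a linear objective.*

(iii) *Put $C(b)=\{x\in R^n\mid g_i(x)\le b_i\ \forall i\}$. For each $\Lambda>0$ there is $\tau$ such that*

$$\operatorname{dist}(x,C(b))\le\tau\max_i\,(g_i(x)-b_i)_+^{1/d^s}$$

*for all $x$ with $\|x\|\le\Lambda$ and all $b$ for which $C(b)$ contains a point of norm at most $\Lambda$.*

*Proof.* (i) If $W_i(r)\ne W_i(r-1)$, then $g_i$ is not affine and $r\le d$. Apply Proposition 2.3(iii) and Theorems 2.5 and 2.7.

(ii) The case $N=1$ is immediate. For $N=r_1\cdots r_e$ with $1\le e\le s$, we use the familiar chain of constraints (compare [17, 4]):

$$g_1=x_1^{r_1},\qquad g_j=x_j^{r_j}-x_{j-1}\quad(2\le j\le e),\qquad f=-x_e .$$

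Add constraints that are inactive at $0$ if $e<m_1$. Near $0$, the feasible set is $\{x\mid x_1=\dots=x_e=0\}$, and induction gives $|x_j|\le cS(x)^{1/(r_1\cdots r_j)}$. So the exponent $1/N$ works in both roles. Along the curve $x_j=t^{r_{j+1}\cdots r_e}$, $j\le e$, we have $x_e=t$ and $S=t^N$. So no larger exponent works.

Part (iii) is proved in the appendix. □

Global error bounds for convex polynomial systems need conditions at infinity [8, 14]. Global exactness does not.

**Theorem 2.9.** *Let $O=R^n$, let $f$ be convex, and let the $g_i$ be convex and analytic. Let $\bar x$ solve* (P)*, with order of exactness $1/N$.*

(i) *For large $\mu$, the point $\bar x$ minimizes $f+\mu(S+S^{1/N})$ over $R^n$.*

(ii) *If $N\ge2$ and $q\ge1$, then, as $\varepsilon\to0+$ and $\mu\to\infty$,*

$$f(\bar x)-\inf_{S(x)\le\varepsilon}f(x)\asymp\varepsilon^{1/N},\qquad f(\bar x)-\inf_{R^n}(f+\mu S^q)\asymp\mu^{-1/(qN-1)} .$$

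*Proof.* (i) We show by induction on $N$ that

$$\operatorname{dist}(x,K_N)\le c\big(S(x)+S(x)^{1/N}\big)\qquad\forall x\in R^n.$$

The violations of (K1) are at most $S(x)$. Let $i$ and $r$ be as in (K2), and put $M=\lfloor N/r\rfloor$. As in Theorem 2.2(i), the induction hypothesis gives $\psi_i\le c(S+S^{1/M})$. By Lemma 2.1(iii), $\operatorname{dist}(x,W_i(r))$ is at most a constant times a finite sum of powers $S(x)^\theta$ with $1/N\le\theta\le1$. Each such power is at most $S(x)+S(x)^{1/N}$, and (H) completes the induction.

Now use $f(x)-f(0)\ge f'(0;x)\ge-c\operatorname{dist}(x,K_N)$, which holds for all $x$.

(ii) By (i), the two differences are at most $c(\varepsilon+\varepsilon^{1/N})$ and $\sup_{z\ge0}\{c(z+z^{1/N})-\mu z^q\}$. These have the stated orders.

Since $N$ is minimal, some $u\in K_{N-1}$ has $f'(0;u)<0$. Its curve satisfies $f(\xi(t))\le f(0)-ct$ and $S(\xi(t))=O(t^N)$. The lower bounds follow by taking $t$ to be a small multiple of $\varepsilon^{1/N}$ or of $\mu^{-1/(qN-1)}$. □

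Thus, for such a program without Lagrange multipliers, the value error of the quadratic penalty method has exactly one of the orders $\mu^{-1/3},\mu^{-1/7},\mu^{-1/11},\dots$.

*Example 2.1.* Let $\bar x=0\in R^3$ and

$$g_1=x_1^4+x_2^{10},\qquad g_2=x_2^2-x_1,\qquad g_3=x_3^6-x_2 .$$

Here $L=R_+^2\times R$ and $\nu_1=1$. Formula (7) gives $K_4=\{0\}\times R_+\times R$, so $\nu_2=4$. It then gives $K_8=\{0\}^2\times R$, so $\nu_3=8$. Finally, $K_{48}=\{0\}$. The jumps are $4$, $8$, and $48$.

Hence $\Pi(S,0)=(1/4,1]$, and the best exponent in (2) is $1/48$. The objectives $-x_1$, $-x_2$, and $-x_3$ have orders of exactness $1/4$, $1/8$, and $1/48$.

*Example 2.2.* The hypotheses of Theorem 2.4 cannot be dropped. In each case below, $\bar x=0$.

(a) Let $f=-x$ and $g_1=|x|^a$ with $N<a<N+1$. The order of exactness is $1/a$. So Hölder continuity of the $N$th derivatives is not enough.

(b) For the nonconvex objective $f=-x^3$ and $g_1=x^4$, the order is $3/4$.

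(c) Let $f=-x_1$, and take the nonconvex system $x_1^3-x_2^2\le0$, $x_2^3\le0$, $-x_2\le0$. When $S\le1$, we have $|x_2|\le S^{1/3}$ and $x_1^3\le2S^{2/3}$. Also, $S(t^2,t^3)=t^9$ for $t>0$. The order is therefore $2/9$.

## 3. Mathematical programs with complementarity constraints

We now add affine complementarity constraints to (P):

$$\text{(MPCC)}\qquad\begin{aligned}\min\ &f(x)\\ \text{s.t. }&g_i(x)\le0,&&i\in I,\\ &G_k(x)\ge0,\ H_k(x)\ge0,\ G_k(x)H_k(x)=0,&&k=1,\dots,l.\end{aligned}$$

In this section $f$ and the $g_i$ are convex, the $G_k$ and $H_k$ are affine, and $\bar x$ is feasible. The penalty functions of [12] are $\mathcal G_p=f+\mu U^p$ and $\mathcal H_p=f+\mu V^p$, where

$$U=S+\sum_k\big[(-G_k)_++(-H_k)_++|G_kH_k|\big],\qquad V=S+\sum_k|\min\{G_k,H_k\}| .$$

By [12, Proposition 3.10],

$$U\le cV\quad\text{and}\quad V\le c\sqrt U\qquad\text{near }\bar x.\tag{9}$$

If $G_k(\bar x)=0<H_k(\bar x)$, then the $k$th terms of $U$ and $V$ are both comparable to $|G_k|$ near $\bar x$. Such a pair can be replaced by the affine equation $G_k=0$ without affecting kernels or exactness. The opposite case is symmetric. We therefore assume $G_k(\bar x)=H_k(\bar x)=0$ for all $k$.

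We apply the construction of section 2 to the auxiliary convex system

$$g_i\le0,\qquad-G_k\le0,\qquad-H_k\le0,\qquad G_k\le0,\qquad H_k\le0 .$$

Give the weight $N$ to the active constraints in the first three groups. Give weights $\alpha_k,\beta_k\in\{0,\dots,N\}$ to $G_k\le0$ and $H_k\le0$. Denote the resulting cone by $K_N[\alpha,\beta]$, and put

$$K_N^U=\bigcup\{K_N[\alpha,\beta]\mid\alpha_k+\beta_k=N-1\ \ \forall k\},$$

$$K_N^V=\bigcup\{K_N[\alpha,\beta]\mid(\alpha_k,\beta_k)\in\{(N,0),(0,N)\}\ \ \forall k\}.$$

**Lemma 3.1.** *Let the $g_i$ be $\mathcal C^{N,1}$. Then* (5) *and* (6) *hold with $(S,K_N)$ replaced by $(U,K_N^U)$, and also by $(V,K_N^V)$.*

*Proof.* We start with $U$. Let $x$ be near $\bar x$, and put $\sigma=U(x)^{1/N}<1$. The constraints of weight $N$ are violated by at most $\sigma^N$.

For each $k$, let $\alpha_k$ be the largest $a\in\{1,\dots,N-1\}$ with $(G_k(x))_+\le\sigma^a$, or $0$ if there is none. Put $\beta_k=N-1-\alpha_k$. If $\beta_k\ge1$, then $G_k(x)>\sigma^{\alpha_k+1}$. Since $|G_k(x)H_k(x)|\le\sigma^N$, it follows that $|H_k(x)|\le\sigma^{\beta_k}$.

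Theorem 2.2(i) now gives $\operatorname{dist}(x-\bar x,K_N[\alpha,\beta])\le c\sigma$. There are finitely many choices of weights, so (5) follows.

Conversely, let $u\in K_N[\alpha,\beta]$ with $\alpha_k+\beta_k=N-1$ for all $k$. Along the curve of Theorem 2.2(ii), the constraints of weight $N$ are violated by $O(t^{N+1})$. Moreover, $|G_k|=O(t^{\alpha_k+1})$ and $|H_k|=O(t^{\beta_k+1})$. Hence $U=O(t^{N+1})$, which is (6).

For $V$, give the weight $N$ to whichever of $G_k$ and $H_k$ is smaller at $x$, and the weight $0$ to the other. Every constraint of weight $N$ is then violated by at most $V(x)$, and (5) follows. Property (6) follows from Theorem 2.2(ii) and the inequality $|\min\{a,b\}|\le|a|+(-b)_+$. □

**Theorem 3.2.** *Let the $g_i$ be $\mathcal C^{N,1}$, and let $1/(N+1)<p\le1/N$. Then $\operatorname{Ker}DU^p(\bar x)=K_N^U$, and the following are equivalent.*

(a) *$\mathcal G_p$ is exact at $\bar x$.*

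(b) *$f'(\bar x;u)\ge0$ for all $u\in K_N^U$.*

(c) *$\mathcal G_{1/N}$ is exact at $\bar x$.*

*The same statements hold with $V$ and $\mathcal H$ in place of $U$ and $\mathcal G$.*

*Proof.* Consider the identification of the kernel in Proposition 2.3(i) and the equivalence of (a)–(c) in Theorem 2.4. Their proofs use only (5), (6), the convexity of $f$, and the fact that $K_N$ is a closed cone. By Lemma 3.1, they apply here. □

Inequalities (9) place the orders of the two penalty functions within a factor of two of each other. We can now say exactly which pairs of orders are possible.

**Theorem 3.3.** *Let the $g_i$ be analytic, and let $\bar x$ be a local minimizer of* (MPCC)*. Then $\mathcal G_p$ and $\mathcal H_p$ have orders of exactness $1/N_U$ and $1/N_V$ at $\bar x$, where $N_U$ and $N_V$ are integers with*

$$N_V\in\{1,2,4,6,\dots\},\qquad N_V\le N_U\le2N_V .\tag{10}$$

*Every pair of integers satisfying* (10) *occurs, with a linear objective and convex polynomials $g_i$.*

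*Proof.* For $J\subset\{1,\dots,l\}$, consider the convex program obtained by requiring $G_k=0\le H_k$ for $k\in J$, and $H_k=0\le G_k$ for $k\notin J$. Let $S_J$ be its residual. Then $V\le\min_JS_J\le2V$. So $\mathcal H_p$ is exact if and only if the $l_p$ penalty functions of all these programs are exact.

By Theorem 2.5, $N_V$ exists and is $1$ or even. By (9), $\mathcal G_{1/(2N_V)}$ is exact, and exactness of $\mathcal G_p$ implies exactness of $\mathcal H_p$. Together with Theorem 3.2, this gives the assertion about $N_U$.

For the last claim, we minimize $-y$ at the origin. Given $a,b\in\{1,2,4,6,\dots\}$, a *block of type* $(a,b)$ consists of two new variables $z,z'$ and the constraints

$$y^a-z\le0,\qquad y^b-z'\le0,\qquad z\ge0,\quad z'\ge0,\quad zz'=0 .$$

For fixed small $y>0$, its least contribution to $U$ is $\asymp y^{a+b}$, and its least contribution to $V$ is $\asymp y^{\max\{a,b\}}$. The upper bounds follow by taking $z=y^a$ and $z'=y^b$. For the lower bounds, either $z\ge y^a/2$ and $z'\ge y^b/2$, or one of the first two constraints is violated by at least $y^{\max\{a,b\}}/2$.

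Let $(N_V,N_U)$ satisfy (10), and take one block of type $(N_V,N_V)$.

- If $N_U$ is $1$ or even, add the constraint $y^{N_U}\le0$.
- Otherwise, add a block of type $(1,N_U-1)$. In this case $N_V$ is even, so $N_V\le N_U-1$.

In both cases, the least values of $U$ and $V$ for fixed small $y>0$ are $\asymp y^{N_U}$ and $\asymp y^{N_V}$. These orders are attained along points tending to the origin, so the orders of exactness are $1/N_U$ and $1/N_V$. □

*Remark 3.1.* The stationarity indication sets $\Pi_s(U,\bar x)$, $\Pi_m(U,\bar x)$, and $\Pi_m(V,\bar x)$ of [12] all contain $1$. Each is defined by requiring that $\bar x$ be strongly, or Mordukhovich, stationary for the objective $-v^Tx$ whenever $v$ lies in the polar of the relevant kernel.

For $\mathcal C^\infty$ convex $g_i$, Theorem 3.2 shows that each of these sets meets $(0,1]$ either in $(0,1]$ or in $(1/N,1]$ for an integer $N\ge2$. It also shows that they are sharp. For each positive $p$ outside such a set, some linear objective has an exact penalty function with exponent $p$ and fails the corresponding stationarity condition.

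## Appendix. Proof of Theorem 2.8(iii)

Here constants depend only on the $g_i$, on $d$, and on $\Lambda$. Put $a_i=\nabla g_i(0)$, and let $W_i$ be the subspace $W(d)$ of Lemma 2.1 for $g_i(x)-g_i(0)-a_i^Tx$. By (L),

$$g_i(y+w)=g_i(y)+a_i^Tw\qquad\forall y\in R^n,\ w\in W_i .\tag{11}$$

Applying (L) after subtracting a linear function also shows that $g_i$ is not affine on any line whose direction lies outside $W_i$.

We first prove that, for $\|y\|\le3\Lambda$ and $\|h\|\le2\Lambda$,

$$\tfrac12g_i(y)+\tfrac12g_i(y+h)-g_i(y+h/2)\ge c_0\operatorname{dist}(h,W_i)^d\tag{12}$$

with $c_0>0$. By (11), we may assume $h=te$, where $0<t\le2\Lambda$ and $e$ is a unit vector in $W_i^\perp$. The function $\phi(\theta)=e^T\nabla^2g_i(y+\theta e)e$ is a nonnegative, nonzero polynomial of degree at most $d-2$. By compactness, its coefficient vector is bounded away from zero, uniformly in $y$ and $e$. The left-hand side of (12) equals

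$$\frac{t^2}2\int_0^1\min\{\theta,1-\theta\}\,\phi(t\theta)\,d\theta .$$

All norms on the polynomials of degree at most $d-2$ are equivalent, so this is at least $c_0t^d$.

Now let $x\notin C(b)$ be as in the statement, and let $y$ be its projection onto $C(b)$. Put

$$h=x-y,\qquad\delta=\|h\|,\qquad\varepsilon=\max_i(g_i(x)-b_i)_+ .$$

Then $\delta\le2\Lambda$ and $\|y\|\le3\Lambda$. For a small constant $\eta\in(0,1)$ with $2\Lambda\eta<1$, define the decreasing sequence $\rho_0=\eta\delta$, $\rho_{j+1}=\eta\rho_j^d$. Since $\rho_s$ is a constant multiple of $\delta^{d^s}$, it suffices to prove $\varepsilon>\rho_s$.

Suppose that $\varepsilon\le\rho_s$. For $0\le j\le s$, put

$$J_j=\{i\mid\operatorname{dist}(h,W_i)\le\rho_j\},\qquad Y_j=\bigcap_{i\in J_j}W_i .$$

The sets $J_j$ decrease and contain the indices of all affine constraints. The subspaces $Y_j$ increase, and (H) gives $\operatorname{dist}(h,Y_j)\le c\rho_j$.

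For $z\in Y_j$ and $i\in J_j$, identity (11) turns $g_i(y+z)\le b_i$ into the linear inequality $a_i^Tz\le b_i-g_i(y)$, which $z=0$ satisfies. Let $\theta\in\{1/2,1\}$. By convexity, $g_i(y+\theta h)\le b_i+\varepsilon$. Project $\theta h$ onto $Y_j$, and use the Lipschitz continuity of the $g_i$ on bounded sets together with (H). This yields $z\in Y_j$ with

$$g_i(y+z)\le b_i\quad\forall i\in J_j,\qquad\|z-\theta h\|\le c\big(\varepsilon+\operatorname{dist}(h,Y_j)\big).\tag{13}$$

The constant is independent of $b$, $x$, and $\eta$, because only finitely many matrices occur.

If $J_0=I$, then (13) with $j=0$ and $\theta=1$ gives $\delta\le c\eta\delta$. If $Y_0=\{0\}$, the same inequality follows from $\operatorname{dist}(h,Y_0)\le c\rho_0$. Both are impossible for small $\eta$.

So $J_0$ contains at most $m_1-1$ indices of nonaffine constraints, and $\dim Y_0\ge1$. The chain $Y_0\subset\dots\subset Y_s$ therefore has at most $s-1$ strict inclusions. Hence $Y_j=Y_{j+1}$ for some $j<s$.

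For this $j$ and $\theta=1/2$, the point in (13) satisfies $\|z-h/2\|\le c\rho_{j+1}$. For $i\notin J_j$ and small $\eta$, estimate (12) gives

$$g_i(y+z)\le b_i+\varepsilon-c_0\rho_j^d+c\rho_{j+1}\le b_i-(c_0-c\eta)\rho_j^d\le b_i .$$

Thus $y+z\in C(b)$. But $\|x-(y+z)\|\le\delta/2+c\eta\delta<\delta$ for small $\eta$, which contradicts the choice of $y$. □
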